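# How Much Must a Continual Learner Remember to Know Whether to Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a continual learner should retain its past depends on the *instability* of its task stream, the loss that joint training cannot remove. It has been proposed to estimate this quantity online and choose the training objective accordingly. We study the memory this takes in one pass over worst-case streams of $d$-dimensional linear regression tasks with a fixed condition number $\kappa$. For an approximation ratio $\rho$, let $D=\operatorname{artanh}(\rho^{-1/2})/\operatorname{artanh}(\kappa^{-1/2})$. For every integer $s\ge1$, we show that $\tilde O(d^{2-1/s})$ bits suffice if $D<2s+1$, and that every estimator needs $\Omega(d^{2-1/s})$ bits if $D\ge 2s-\frac12$. The optimal memory therefore climbs a staircase $d,\ d^{3/2},\ d^{5/3},\dots$ towards the cost of storing the multitask objective itself. The superlinear lower bounds also apply to deciding, in hindsight, whether the single-task or the multitask agent had the lower lifelong error. Our main tool is a one-way communication bound for interleaved products of random orthogonal matrices.

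## 1 Introduction

The paper *Is multitask learning all we need in continual learning?* (Anonymous) compares two agents. The single-task (ST) agent is reset before each task. The multitask (MT) agent trains on everything it has seen. The paper shows that the winner depends on the instability of the stream, and it builds a selective replay method that stops replaying when instability is high. That method is told the instability in advance, and estimating it online is left as an open problem.

The proposal risks being circular. Instability is defined through the multitask solution, so a learner might have to remember its past just to find out whether the past was worth remembering. On the other hand, instability is a single number, and a rough value would do. It might be much cheaper than the solution that defines it.

We answer this question for linear regression, the model of that paper's theory. Storing the multitask objective takes order $d^2$ numbers. For a fixed condition number and accuracy, *instability can be estimated with polynomially less memory, but the saving in the exponent vanishes as either the conditioning worsens or the accuracy improves*. Our contributions are as follows.

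- We give an estimator with memory $\tilde O(d^{2-1/s})$ and a lower bound $\Omega(d^{2-1/s})$ against all one-pass estimators. The exponents agree whenever $2s-\frac12\le D<2s+1$. Between these intervals they differ by at most one step of the staircase (Theorem 4, Corollary 5).
- Any constant ratio requires $\Omega(d^2/\log^2d)$ bits once $\kappa$ exceeds a constant multiple of $\log^2 d$.
- For a suitable learning rate, a procedure below the memory threshold cannot identify the better agent noticeably more often than a coin (Corollary 7).
- For general smooth, strongly convex losses there is no staircase. Ratio $\kappa$ takes $d+1$ numbers, and any smaller ratio takes exponential memory (Proposition 8).

## 2 Background: From Continual Learning to Streaming Estimation

Kumar et al. (2023) treat forgetting as a consequence of limited resources. Anonymous and Lanzillotta et al. (2026) relate the value of retention to instability and task duration, without bounding the memory needed to measure instability. The memory bounds of Knoblauch et al. (2020) and Chen et al. (2022) concern learners that must produce a good predictor. A recent preprint (arXiv:2612.50215) gives bit bounds for choosing updates that protect old regression losses.

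In streaming regression, Clarkson & Woodruff (2009) and Dagan et al. (2019) prove quadratic lower bounds for producing a solution. Such bounds do not extend to our problem, where the output is a scalar and every task is well conditioned: Theorem 4(a) is subquadratic. One value of a quadratic form can be sketched in nearly linear space (Andoni et al., 2016). Yang (2026) proves nearly quadratic bit bounds for Schatten norms through a reduction to linear sketches, which uses streams with deletions. A task stream has no deletions. We know of no earlier superlinear bit bound for estimating the optimal loss of a stream of regression tasks with bounded condition number.

The closest work to our estimator is Kong & Valiant (2018). They estimate the optimal regression loss from sublinearly many i.i.d. samples, and they prove sample lower bounds. We borrow their combination of polynomial approximation and unbiased moment estimates. Products of independent sketches appear in Li, Nguyen & Woodruff (2014). We add two ingredients: a dual formula that makes the approximation multiplicative, and a use of arrival order that lets one sketch serve two matrix factors. The second is what allows the exponents to match.

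Our lower bound follows the second-moment approach used for hidden matching problems (Gavinsky et al., 2007; Verbin & Yu, 2011). Klartag & Regev (2011) combined spherical harmonics with hypercontractivity in communication complexity. Interleaved products were studied by Gowers & Viola (2015) and Arunachalam et al. (2024). Transferring Gaussian hypercontractivity to compact groups by a coupling is an idea found in Ellis et al. (2024).

## 3 Setup: Estimating Instability Online

Tasks $k=1,\dots,K$ have losses
$$R_k(\theta)=(\theta-\theta_k^\star)^\top\Sigma_k(\theta-\theta_k^\star),\qquad\theta\in\mathbb R^d .$$
Training and test losses coincide, so sampling error plays no part.

**Assumption 1 (Conditioning and scale).** For some $\kappa>1$ and all $k$, we have $\kappa^{-1/2}I\preceq\Sigma_k\preceq\kappa^{1/2}I$ and $\|\theta_k^\star\|\le1$.

This is the condition $mI\preceq\Sigma_k\preceq MI$ with $\kappa=M/m$, in convenient units. It is in force everywhere except in Proposition 8.

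**Gradient descent agents.** Both agents start at $0$ and take $h$ steps per task with learning rate $0<\eta<\kappa^{-1/2}$. During task $k$ their updates are
$$\text{ST: }\ \theta\leftarrow\theta-\eta\Sigma_k(\theta-\theta_k^\star),\qquad\text{MT: }\ \theta\leftarrow\theta-\frac\eta k\sum_{i\le k}\Sigma_i(\theta-\theta_i^\star).$$
ST returns to $0$ before each task. The *average lifelong errors* $\mathsf v_{ST}$ and $\mathsf v_{MT}$ average the current task's loss after each of the $hK$ steps.

Let $\mu_k$ minimize $R_1+\dots+R_k$. The instability of Anonymous and its hindsight version are
$$\Delta^I=\frac1K\sum_kR_k(\mu_k),\qquad\bar\Delta=\min_\theta\frac1K\sum_kR_k(\theta).$$
On long streams both agree with the error of MT, uniformly in $d$ and $h$.

**Lemma 2.** We have $|\Delta^I-\bar\Delta|\le C_\kappa\log(2K)/K$ and $|\mathsf v_{MT}-\Delta^I|\le C_{\kappa,\eta}\log(2K)/K$.

**Definition 3 (Online estimator).** A procedure *with $S$ bits* sees the tasks once, in order, and carries at most $S$ bits from each task to the next. It knows $d,K,\kappa$ and the task index. It has full access to the current task, unlimited computation, and free randomness independent of the stream. It is a *$(\rho,\xi)$-estimator* if, on every admissible stream, its final output $Y$ satisfies
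$$\Pr\big[\bar\Delta-\xi\le Y\le\rho\bar\Delta+\xi\big]\ge2/3 .$$

Replay buffers, stored models and curvature summaries all count towards $S$. The tolerance $\xi$ allows for finite precision.

## 4 Estimating Instability Takes Nearly Quadratic Memory

### 4.1 The memory staircase

Write $\gamma=\operatorname{artanh}(\kappa^{-1/2})$.

**Theorem 4 (Main result).** Let $\kappa,\rho>1$ and let $s\ge1$ be an integer.

**(a)** If $\rho>\coth^2((2s+1)\gamma)$, then for all $d,K$ and $0<\xi<1$ there is a $(\rho,\xi)$-estimator with
$$S\le C\,d^{2-1/s}\log(2dK/\xi).$$

**(b)** If $\rho<\coth((2s-1)\gamma)\coth(2s\gamma)$, then for all $d\ge d_0$ and all even $K\ge2$, every $(\rho,\xi_0)$-estimator has
$$S\ge c\,d^{2-1/s}.$$

**(c)** If $d\ge d_0$, $\kappa\ge C\log^2d$ and $K\ge2$ is even, every $(\rho,\xi_0)$-estimator has $S\ge c\,d^2/\log^2d$.

The positive constants $C,c,d_0,\xi_0$ depend only on $(\kappa,\rho,s)$ in (a) and (b), and only on $\rho$ in (c).

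By Lemma 2, once $K\ge K_0(\kappa,\rho,\xi)$, a $(\rho,\xi)$-estimator of either $\bar\Delta$ or $\Delta^I$ is a $(\rho,2\xi)$-estimator of the other. *The theorem therefore also holds for $\Delta^I$ on sufficiently long streams.*

Define $D$ by $\rho=\coth^2(D\gamma)$. When $\kappa$ and $\rho$ are large, $D\approx\sqrt{\kappa/\rho}$. Part (a) applies when $D<2s+1$. Since $\log\coth$ is strictly convex, part (b) applies when $D\ge2s-\frac12$. This gives the following.

**Corollary 5 (Optimal exponent).** Fix $\kappa,\rho$ and a sufficiently small $\xi>0$, and let $K$ be even. Up to a factor $O(\log(dK))$, the least memory of a $(\rho,\xi)$-estimator is

- $d^{2-1/s}$, if $2s-\frac12\le D<2s+1$;
- between $d^{2-1/s}$ and $d^{2-1/(s+1)}$, if $2s+1\le D<2s+\frac32$.

### 4.2 Interference hidden in a chain

The hard streams contain only two distinct tasks. We arrange $2s$ blocks of parameters in a cycle, and the two tasks couple alternate pairs of neighbouring blocks through orthogonal matrices. The instability then depends on whether one particular vector, carried around the cycle, returns with its sign flipped. Only the second task reveals which vector matters.

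This leads to the **chain problem**, with parameters $n,s$ and $\tau\in[\frac12,1)$. Alice holds $O_1,\dots,O_s$. Bob holds $B_1,\dots,B_{s-1}$ and unit vectors $x,y\in\mathbb R^n$. The matrices are Haar distributed on the orthogonal group $\mathrm O(n)$, the vector $x$ is uniform, and $\sigma$ is a hidden uniform sign. All of these are independent. Put
$$W=O_sB_{s-1}O_{s-1}\cdots B_1O_1 .$$
The vector $y$ is a noisy copy of $\sigma Wx$. Relative to the uniform probability measure on the sphere, it has density $p(\sigma Wx,\cdot)$, where
$$p(z,y)=\frac{1-\tau^2}{\|y-\tau z\|^n}$$
is the Poisson kernel. Alice sends one message, and Bob guesses $\sigma$.

**Theorem 6 (Chain bound).** For every $\tau\in[\frac12,1)$ and $\beta\in(0,1)$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $2\le s\le\sqrt n$, every randomized protocol with at most $cn^{2-1/s}$ bits succeeds with probability at most $\frac12+\beta$.

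### 4.3 Illustration at a fixed condition number

For $\kappa=100$, Theorem 4 gives the following values. The ranges are rounded inwards.

| Ratio $\rho$ | Optimal memory, up to a logarithm |
|---|---|
| 11.8 to 50.4 | $d$ |
| 4.7 to 8.9 | $d^{3/2}$ |
| 2.8 to 4.0 | $d^{5/3}$ |
| 2.0 to 2.4 | $d^{7/4}$ |

**A note on the transfer matrix.** Anonymous proposes a proxy based on the matrix with entries $R_j(\theta_i^\star)$. With $\bar\Sigma=\frac1K\sum_k\Sigma_k$, the mean entry is
$$\bar\Delta+\frac1K\sum_i(\theta_i^\star-\mu_K)^\top\bar\Sigma(\theta_i^\star-\mu_K).$$
Since $\kappa^{-1}\Sigma_i\preceq\bar\Sigma\preceq\kappa\Sigma_i$, this lies between $(1+1/\kappa)\bar\Delta$ and $(1+\kappa)\bar\Delta$. After rescaling, the proxy has ratio $\kappa$. On the other hand, $\coth(3\gamma)\coth(4\gamma)>\kappa/12$. So *no estimator with $o(d^{3/2})$ bits improves on this guarantee by a factor of 12*.

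## 5 Consequences for Data-Dependent Objectives

A selective method may need only one bit of information about the stream: which agent is better. That bit is also expensive.

**Corollary 7 (Choosing an agent).** Fix $\kappa>1$, $s\ge2$, $h\ge1$, $\beta\in(0,\frac12)$ and $\Lambda>1$ with
$$\Lambda^2<\coth((2s-1)\gamma)\coth(2s\gamma).$$
There are $\eta\in(0,\kappa^{-1/2})$, $K$ and $c>0$ such that the following holds for all large $d$. Suppose a procedure with at most $cd^{2-1/s}$ bits names ST or MT after seeing the stream. Then on some stream, with probability at least $\frac12-\beta$, the named agent has more than $\Lambda$ times the lifelong error of the other.

The subquadratic estimators rely on the quadratic form of the losses. For general convex losses the situation is much worse.

**Proposition 8 (Beyond least squares).** Allow all losses $R_k$ such that $R_k-\kappa^{-1/2}\|\cdot\|^2$ and $\kappa^{1/2}\|\cdot\|^2-R_k$ are convex, with minimum $0$ attained at a point $\theta_k^\star$ of the unit ball. Ratio $\kappa$ is attainable by storing $d+1$ real numbers. For every $1<\rho<\kappa$ there are $K,\xi_0,c>0$ such that every $(\rho,\xi_0)$-estimator needs at least $e^{cd}$ bits for all large $d$.

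## 6 Discussion and Conclusion

For worst-case regression streams, instability can be estimated online without storing the multitask objective. However, an estimate much better than the transfer matrix costs almost as much as storing that objective.

Matching the better agent is far cheaper than identifying it. Consider fine-tuning, which is the ST update without resets. Each of its steps $\theta\to\theta'$ satisfies the standard descent inequality
$$\eta\,\big(R_k(\theta')-R_k(\mu_K)\big)\le\|\theta-\mu_K\|^2-\|\theta'-\mu_K\|^2 .$$
Summing and using $\|\mu_K\|\le\kappa$ bounds its lifelong error by $\bar\Delta+\kappa^2/(\eta hK)$. Now run ST and fine-tuning side by side, and always use the one with the lower current loss. By Lemma 2, the resulting error is at most $\min(\mathsf v_{ST},\mathsf v_{MT})+O_{\kappa,\eta}(\log(2K)/K)$, with only two parameter vectors.

When lifelong error is the only goal, our results thus favour comparing running learners over estimating instability first. When one needs to know how much forgetting is unavoidable, Theorem 4 gives the memory cost of finding out.

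## References

- Andoni, Chen, Krauthgamer, Qin, Woodruff, Zhang. On sketching quadratic forms. ITCS, 2016.
- Anonymous. Is multitask learning all we need in continual learning? Manuscript under review.
- Arunachalam, Girish, Lifshitz. One clean qubit suffices for quantum communication advantage. TQC, 2024.
- Axler, Bourdon, Ramey. *Harmonic Function Theory*. Springer, 2001.
- Chen, Papadimitriou, Peng. Memory bounds for continual learning. FOCS, 2022.
- Clarkson, Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
- Dagan, Kur, Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- Diaconis, Shahshahani. On the eigenvalues of random matrices. *J. Appl. Probab.*, 1994.
- Ellis, Kindler, Lifshitz, Minzer. Product mixing in compact Lie groups. STOC, 2024.
- Gavinsky, Kempe, Kerenidis, Raz, de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
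- Gowers, Viola. The communication complexity of interleaved group products. STOC, 2015.
- *Information required to preserve past learning.* arXiv:2612.50215.
- Klartag, Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- Knoblauch, Husain, Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.
- Kong, Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- Kremer, Nisan, Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- Kumar, Marklund, Rao, Zhu, Jeon, Liu, Van Roy. Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345, 2023.
- Lanzillotta, Samiei, Precup, Pascanu, Vernade. To retain or to adapt? Generalizing continual learning. arXiv:2607.05609, 2026.
- Li, Nguyen, Woodruff. On sketching matrix norms and the top singular vector. SODA, 2014.
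- Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- Verbin, Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.
- Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

# Appendices

## A Theoretical Proofs

### A.1 Instability and lifelong error: proof of Lemma 2

Put $A_k=\sum_{i\le k}\Sigma_i$ and $\mu_0=0$. Then $\mu_k=A_k^{-1}\sum_{i\le k}\Sigma_i\theta_i^\star$ has norm at most $\kappa$, and
$$\mu_k-\mu_{k-1}=A_k^{-1}\Sigma_k(\theta_k^\star-\mu_{k-1})$$
has norm at most $\kappa(1+\kappa)/k$. With $F_k=\sum_{i\le k}R_i$,
$$F_k(\mu_k)-F_{k-1}(\mu_{k-1})=R_k(\mu_k)+(\mu_k-\mu_{k-1})^\top A_{k-1}(\mu_k-\mu_{k-1}).$$
The last term is $O_\kappa(1/k)$. Summing over $k$ proves the first claim.

Let $e_k$ be the distance from the MT iterate to $\mu_k$ at the start of task $k$, and let $e_0=0$. Each step multiplies the distance to $\mu_k$ by at most $\omega=1-\eta\kappa^{-1/2}<1$. Hence $e_k\le\omega e_{k-1}+\|\mu_k-\mu_{k-1}\|$. It follows that $\max_ke_k=O_{\kappa,\eta}(1)$ and $\sum_ke_k=O_{\kappa,\eta}(\log 2K)$. The losses are $O_{\kappa,\eta}(1)$-Lipschitz on a ball containing all iterates and all $\mu_k$, which proves the second claim. ∎

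### A.2 The estimator: proof of Theorem 4(a)

Write
$$\bar\theta=\frac1K\sum_k\theta_k^\star,\qquad\phi_k=\theta_k^\star-\bar\theta,\qquad\mathcal V=\frac1K\sum_k\|\phi_k\|^2,\qquad H_k=\Sigma_k^{-1}.$$
Give $(\mathbb R^d)^K$ the inner product $\langle u,v\rangle=\frac1K\sum_ku_k^\top v_k$. Let $\Pi$ be the orthogonal projection onto constant sequences, and let $H=\bigoplus_kH_k$. Let $\mathcal H$ be the restriction of $(I-\Pi)H$ to sequences of mean zero. It is self-adjoint, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.

**Lemma 9 (Dual formula).** We have $\bar\Delta=\langle\phi,\mathcal H^{-1}\phi\rangle$. In particular, $\mathcal V\le\sqrt\kappa\,\bar\Delta$.

*Proof.* The sequence $g_k=\Sigma_k(\theta_k^\star-\mu_K)$ has mean zero, by optimality of $\mu_K$. It satisfies $\mathcal Hg=\phi$. Therefore $\bar\Delta=\frac1K\sum_kg_k^\top(\theta_k^\star-\mu_K)=\langle g,\phi\rangle$. ∎

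Let $\Omega_1,\dots,\Omega_s$ be independent $d\times b$ matrices with independent uniform entries $\pm b^{-1/2}$. Put $\Gamma_i=\Omega_i\Omega_i^\top$. We take $b=\lceil Bd^{1-1/s}\rceil$, for a constant $B\ge1$ chosen below.

**Lemma 10 (Products of sketches).** Let $r\le s$. Let the vectors $u,v$ and matrices $F_i$ be deterministic, with norms at most $1$. Then $u^\top\Gamma_1F_1\Gamma_2\cdots F_{r-1}\Gamma_rv$ has mean $u^\top F_1\cdots F_{r-1}v$ and variance at most $3^s/B$.

*Proof.* The mean follows from independence and $\mathbb E\Gamma_i=I$. For $Z\succeq0$,
$$\mathbb E\,\Gamma_iZ\Gamma_i=Z+\frac{(\operatorname{tr}Z)I+Z-2\operatorname{diag}Z}{b}\preceq Z+\frac2b(\operatorname{tr}Z)I .$$
Apply the factors to $v$ from right to left. After $i$ sketches, the resulting vector has mean of norm at most $1$ and covariance at most $\alpha_iI$, where $\alpha_0=0$ and $\alpha_i=\alpha_{i-1}+\frac2b(1+d\alpha_{i-1})$. Thus
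$$\alpha_r=\frac{(1+2d/b)^r-1}d\le\sum_{i=1}^s\binom si\Big(\frac2B\Big)^id^{i/s-1}\le\frac{3^s}B.\qquad∎$$

**Step 1: polynomial approximation.** Let $T_{2s+1}$ be the Chebyshev polynomial. Define a polynomial $\pi$ of degree $2s$ by
$$1-t\pi(t)=T_{2s+1}\Big(\frac{\kappa+1-2\sqrt\kappa\,t}{\kappa-1}\Big)\Big/T_{2s+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
We have $\frac{\kappa+1}{\kappa-1}=\cosh2\gamma$. So on $[\kappa^{-1/2},\kappa^{1/2}]$ the right side is at most $\epsilon_s=1/\cosh(2(2s+1)\gamma)$ in absolute value. By Lemma 9,
$$|\langle\phi,\pi(\mathcal H)\phi\rangle-\bar\Delta|\le\epsilon_s\bar\Delta,\qquad\frac{1+\epsilon_s}{1-\epsilon_s}=\coth^2((2s+1)\gamma).\tag{1}$$

Expand the factors $I-\Pi$, using $\Pi\phi=0$. This writes $\langle\phi,\pi(\mathcal H)\phi\rangle$ as a linear combination of moments
$$\mathsf m=K^{-j}\sum_{k_1,\dots,k_j}\phi_{k_1}^\top H_{k_1}^{a_1}\cdots H_{k_j}^{a_j}\phi_{k_j},\qquad1\le j\le2s,\quad a_i\ge0,\quad\sum_ia_i\le2s .$$
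The number of moments and their coefficients depend only on $\kappa$ and $s$. If $j\ge3$ is odd, insert an interior factor with exponent $0$. We may then assume that $j=1$, or that $j=2r$ with $r\le s$.

**Step 2: one sketch for two factors.** Let $j=2r$. For the $i$-th pair of factors, put $P_k=H_k^{a_{2i-1}}$ and $Q_l=H_l^{a_{2i}}$. We place the sketch next to whichever task arrives first:
$$X^i_{kl}=\begin{cases}\Gamma_iP_kQ_l,&k\le l,\\ P_kQ_l\Gamma_i,&k>l.\end{cases}$$
Define
$$\hat{\mathsf m}=K^{-j}\sum_{k_1,\dots,k_j}\phi_{k_1}^\top X^1_{k_1k_2}X^2_{k_3k_4}\cdots X^r_{k_{j-1}k_j}\phi_{k_j}.$$
For $j=1$, define $\hat{\mathsf m}=\frac1K\sum_k\phi_k^\top\Gamma_1H_k^{a_1}\phi_k$.

Each summand has the form in Lemma 10, multiplied by a scalar of size at most $\kappa^s\|\phi_{k_1}\|\|\phi_{k_j}\|$. The triangle inequality in $L^2$ gives
$$\|\hat{\mathsf m}-\mathsf m\|_{L^2}\le\kappa^s\mathcal V\sqrt{3^s/B}\le\kappa^{s+1/2}\bar\Delta\sqrt{3^s/B}.$$

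By (1), we can choose $0<\delta<1-\epsilon_s$ with $(1+\epsilon_s+\delta)/(1-\epsilon_s-\delta)\le\rho$. Let $\hat Y$ be the linear combination of the estimated moments. For $B$ large in terms of $\kappa,s,\delta$, Chebyshev's inequality gives $|\hat Y-\bar\Delta|\le(\epsilon_s+\delta)\bar\Delta$ with probability at least $2/3$. The estimator outputs $\hat Y/(1-\epsilon_s-\delta)$.

**Step 3: online computation.** Put $E_k=[\,I,\ \theta_k^\star\,]\in\mathbb R^{d\times(d+1)}$, $w=(-\bar\theta,1)$ and $J=\operatorname{diag}(I_d,0)$. Then $\phi_k=E_kw$ and $E_lJE_k^\top=I$. Hence
$$\hat{\mathsf m}=K^{-j}\,w^\top M^1JM^2J\cdots M^rw,\qquad M^i=\sum_{k,l}E_k^\top X^i_{kl}E_l .$$
The terms of $M^i$ with $k\le l$ sum to
$$\begin{pmatrix}\Omega_i&0\\0&1\end{pmatrix}\sum_l\Bigg[\sum_{k\le l}\begin{pmatrix}\Omega_i^\top\\ \theta_k^{\star\top}\Gamma_i\end{pmatrix}P_k\Bigg]Q_lE_l .$$
The inner and outer sums are running sums of matrices of size at most $(b+1)\times(d+1)$. Updating them needs only the current task. The terms with $k>l$ have the same form after transposition, with a strict inequality in the inner sum. For $j=1$, only diagonal terms $k=l$ occur, and one running sum suffices.

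We also store $\sum_k\theta_k^\star$ and the signs of the $\Omega_i$. In total there are $O(db)=O(d^{2-1/s})$ registers.

All registers are bounded by $(2dK)^{O(1)}$. The sums are nested only twice, and the output is a polynomial of degree $O(s)$ in the registers, with coefficients bounded by $(2dK)^{O(1)}$. Rounding the registers to $O(\log(2dK/\xi))$ bits after each task therefore changes the output by at most $\xi$. ∎

### A.3 The chain bound: proof of Theorem 6

We use three standard results.

**(F1) Gaussian hypercontractivity** (Nelson, 1973). If $G,G'$ are standard Gaussian vectors with coordinatewise correlation $\lambda\in[0,1)$, then $\mathbb Ef(G)g(G')\le\|f\|_{1+\lambda}\|g\|_{1+\lambda}$.

**(F2) Haar matrices.** For each fixed $k\ge1$ and Haar $V\in\mathrm O(n)$, the trace $\operatorname{tr}V^k$ converges in distribution as $n\to\infty$ (Diaconis & Shahshahani, 1994). On either component of $\mathrm O(n)$, $n\ge3$, a function that is $a$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-c_0nt^2/a^2}$. Here $c_0>0$ is absolute (Meckes, 2019, Chapter 5).

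**(F3) Spherical harmonics** (see Axler et al., 2001, Chapter 5). For $n\ge3$, the harmonics of degree $\ell$ form an absolutely irreducible representation of $\mathrm O(n)$. Let $\chi_\ell$ be its character, $Z_\ell$ its reproducing kernel, and $N_\ell=\binom{n+\ell-2}{\ell}+\binom{n+\ell-3}{\ell-1}$ its dimension. Then $p(z,y)=\sum_\ell\tau^\ell Z_\ell(z,y)$ and $\mathbb E_xZ_\ell(x,Vx)=\chi_\ell(V)$.

The dimension formula shows that $N_\ell$ is nondecreasing in $\ell$ and that $N_\ell\ge(n/\ell)^\ell$ for $\ell\ge1$. Homogeneous polynomials of degree $\ell$ split into harmonics and $\|x\|^2$ times polynomials of degree $\ell-2$. Consequently, for complex $|t|<1$,
$$\sum_{\ell\ge0}\chi_\ell(V)t^\ell=\frac{1-t^2}{\det(I-tV)}=(1-t^2)\exp\Big(\sum_{k\ge1}\frac{t^k}k\operatorname{tr}V^k\Big).\tag{2}$$

The next lemma limits the overlap of two matrices that are consistent with the same short message.

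**Lemma 11 (Overlap).** Let $O,O'\in\mathrm O(n)$ be independent, each with density $f\le e^L$ relative to Haar measure. For all $u\ge0$,
$$\mathbb E\exp\big(u|\operatorname{tr}O^\top O'|\big)\le2\exp(6uL/n+9u^2).$$

*Proof.* Write a standard Gaussian $n\times n$ matrix in polar form $G=OP$. The factor $O$ is Haar and independent of $P$. By invariance, $\mathbb EP=\alpha\sqrt n\,I$ for some $\alpha>0$. We have $\mathbb E\operatorname{tr}P^2=n^2$ and $\mathbb E\operatorname{tr}P^4=n^2(2n+1)\le3n^3$. Hölder's inequality gives $n^2\le(\alpha n^{3/2})^{2/3}(3n^3)^{1/3}$, so $\alpha^2\ge1/3$.

View $f$ as a function of $G$. Then $\|f\|_{1+\lambda}\le e^{\lambda L}$. Write (F1) using the density of a correlated Gaussian pair relative to an independent pair, and drop the prefactor $(1-\lambda^2)^{-n^2/2}\ge1$. For independent $G=OP$ and $G'=O'P'$, this gives
$$\mathbb E\Big[f(O)f(O')\exp\frac{\lambda\operatorname{tr}G^\top G'-\frac{\lambda^2}2(\|G\|_F^2+\|G'\|_F^2)}{1-\lambda^2}\Big]\le e^{2\lambda L}.$$
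Apply Jensen's inequality to $P$ and $P'$. For $O,O'$ distributed as in the statement, we obtain
$$\mathbb E\exp\Big(\frac{\lambda\alpha^2n}{1-\lambda^2}\operatorname{tr}O^\top O'\Big)\le\exp\Big(2\lambda L+\frac{\lambda^2n^2}{1-\lambda^2}\Big).$$
Choose $\lambda$ so that $\lambda\alpha^2n/(1-\lambda^2)=u$. Then $\lambda\le3u/n$ and $\lambda^2n^2/(1-\lambda^2)\le9u^2$. The same argument with $-O'$ in place of $O'$ handles the other sign. ∎

**Step 1: conditioning on the message.** By averaging, we may assume that the protocol is deterministic. Let it use $S\le cn^{2-1/s}$ bits, and put $L=2cn^{2-1/s}$. Messages of probability less than $\frac\beta2 2^{-S}$ have total probability at most $\beta/2$.

Fix any other message. For large $n$, the conditional law $\nu$ of $(O_1,\dots,O_s)$ has density at most $e^L$. For either fixed value of $\sigma$, Bob's input then has density
$$F(B,x,y)=\mathbb E_{O\sim\nu}\,p(\sigma Wx,y)$$
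relative to independent uniform inputs.

We will show that $\mathbb EF^2-1\le\beta^2$, where the expectation is over uniform inputs. Bob's input is then within total variation $\beta/2$ of uniform, given the message. So for each $\sigma$, his whole view is within $\beta$ of a law that does not depend on $\sigma$. This proves the theorem.

**Step 2: a character formula.** Draw two independent tuples $O,O'\sim\nu$. Let $W,W'$ be their products with the same matrices $B_i$, and put $V_i=O_i^\top O_i'$. Integrating over $y$ and then over $x$ with (F3) gives
$$\mathbb EF^2=\sum_{\ell\ge0}\tau^{2\ell}\,\mathbb E\chi_\ell(W^\top W').$$
For Haar $B$, Schur's lemma gives $\mathbb E_B\chi_\ell(XB^\top YB)=\chi_\ell(X)\chi_\ell(Y)/N_\ell$. Apply this to $B_{s-1},\dots,B_1$ in turn, using cyclic invariance of characters. The result is
$$\mathbb EF^2-1=\sum_{\ell\ge1}\tau^{2\ell}N_\ell^{1-s}\;\mathbb E\prod_{i=1}^s\chi_\ell(V_i).\tag{3}$$
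All these series converge absolutely, since $|Z_\ell|,|\chi_\ell|\le N_\ell$ and $N_\ell$ grows polynomially in $\ell$. The matrices $V_i$ need not be independent.

**Step 3: discarding atypical spectra.** Put $A=e^{19}$, $\varepsilon=(\beta/2A)^2$ and $r_0=\sqrt\tau$. Define
$$\Psi(V)=\sum_{k\ge1}\frac{r_0^k}k|\operatorname{tr}V^k| .$$
Since $|\operatorname{tr}V^k-\operatorname{tr}V'^k|\le k\sqrt n\|V-V'\|_F$, the function $\Psi$ is $\sqrt n/(1-r_0)$-Lipschitz. By (F2), the bound $|\operatorname{tr}V^k|\le n$ and dominated convergence, its Haar mean is $o(n)$. The same holds on each component of $\mathrm O(n)$. So for large $n$, the Haar probability that $\Psi>\varepsilon n$ is at most $e^{-c_1n^2}$, where $c_1=c_1(\tau,\beta)>0$.

Fix $c=\min\{c_1/4,\ \beta/(4A)\}$. Let $\mathcal G$ be the event that $\Psi(V_i)\le\varepsilon n$ for every $i$. Each $V_i$ has density at most $e^L$, and $L\le c_1n^2/2$. The complement of $\mathcal G$ therefore contributes at most
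$$se^{-c_1n^2/2}\sum_\ell\tau^{2\ell}N_\ell\le\sqrt n\,e^{-c_1n^2/2}(1-\tau^2)^{-n}=o(1)$$
to (3). Here we used (2) with $V=I$.

**Step 4: degrees $\ell>\varepsilon n/2$.** On $\mathcal G$, Cauchy's estimate for (2) on the circle $|t|=r_0$ gives $|\chi_\ell(V_i)|\le2\tau^{-\ell/2}e^{\varepsilon n}$. Use this for $i=1,2$, and use $|\chi_\ell|\le N_\ell$ for the other factors. The contribution of $\mathcal G$ to the $\ell$-th term of (3) is at most $4\tau^\ell e^{2\varepsilon n}/N_\ell$.

For large $n$, we have $N_\ell\ge N_{\lceil\varepsilon n/2\rceil}\ge\varepsilon^{-\varepsilon n/2}\ge e^{2\varepsilon n}$. These degrees therefore contribute at most $4\tau^{\varepsilon n/2}/(1-\tau)=o(1)$.

**Step 5: degrees $1\le\ell\le\varepsilon n/2$.** Take the radius
$$r=\min\Big\{\frac{\ell n}L,\ \sqrt{\frac\ell{\varepsilon n}}\Big\}\le\frac1{\sqrt2}\le r_0 .$$
On $\mathcal G$ and for $|t|=r$, the terms $k\ge2$ in the exponent of (2) have total size at most $(r/r_0)^2\varepsilon n\le2\ell$. Cauchy's estimate gives
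$$|\chi_\ell(V_i)|\le2r^{-\ell}e^{2\ell}\exp(r|\operatorname{tr}V_i|).$$
Each marginal of $\nu$ has density at most $e^L$. By Hölder's inequality and Lemma 11 with $u=sr$,
$$\mathbb E\exp\Big(r\sum_i|\operatorname{tr}V_i|\Big)\le2\exp(6srL/n+9s^2r^2)\le2e^{15s\ell}.$$
The last step uses $s\le\sqrt n\le\varepsilon n$, which holds for large $n$. Thus $\mathbb E\,\mathbf 1_{\mathcal G}\prod_i|\chi_\ell(V_i)|\le(A/r)^{s\ell}$.

Since $N_\ell\ge(n/\ell)^\ell$, the contribution of $\mathcal G$ to the $\ell$-th term of (3) is at most $\zeta^\ell$, where
$$\zeta=\Big(\frac\ell n\Big)^{s-1}\Big(\frac Ar\Big)^s=\max\Big\{\frac n\ell\Big(\frac{AL}{n^2}\Big)^s,\ \Big(\frac\ell n\Big)^{s/2-1}(A\sqrt\varepsilon)^s\Big\}.$$
The first entry equals $(2Ac)^s/\ell$. This is where the exponent $2-1/s$ is used. Because $s\ge2$, both entries are at most $\beta^2/4$. These degrees therefore contribute at most $\beta^2/3$.

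Altogether, (3) is at most $\beta^2/3+o(1)\le\beta^2$ for large $n$. Every requirement on $n$ depended only on $\tau$ and $\beta$. ∎

### A.4 From chains to tasks: proof of Theorem 4(b) and (c)

**The two tasks.** Let $q=e^{-2\gamma}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n=\lfloor d/2s\rfloor$. On any leftover coordinates, give all tasks identity covariance and minimizer $0$. We may therefore take $d=2sn$. Split $\mathbb R^d$ into blocks $\mathbb R^n$ indexed modulo $2s$.

Given a chain instance, Bob chooses an orthogonal $B_s$ with $B_sy=x$, using a reflection or the identity. Define two matrices, each zero on the blocks not mentioned:

- $U_A$ maps block $2i-2$ to block $2i-1$ by $O_i$, for $i=1,\dots,s$;
- $U_B$ maps block $2i-1$ to block $2i$ by $B_i$, for $i=1,\dots,s$.

Then $U=U_A+U_B$ is orthogonal, while $J_A=U_A+U_A^\top$ and $J_B=U_B+U_B^\top$ are symmetric involutions. Set
$$\Sigma_A^{-1}=\frac{(1+q^2)I-2qJ_A}{1-q^2},\qquad\Sigma_B^{-1}=\frac{(1+q^2)I-2qJ_B}{1-q^2}.$$
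Both covariances have eigenvalues $\kappa^{\pm1/2}$.

Let $e$ be the vector $x$ placed in block $0$. Then $U^{-1}e$ is $y$ placed in block $2s-1$. Take
$$\theta_A^\star=0,\qquad\theta_B^\star=v:=(e+U^{-1}e)/\sqrt2 .$$
The stream consists of $K/2$ copies of task $A$ followed by $K/2$ copies of task $B$. It satisfies Assumption 1. Alice can construct the first half and Bob the second. An estimator with $S$ bits thus gives a protocol with $S$ bits, in which Alice sends the estimator's state.

**Lemma 12 (Instability of the cycle).** For $\sigma=\pm1$, put
$$\bar\Delta_\sigma=\frac{(1+q)(1+\sigma q^{2s-1})}{4(1-\sigma q^{2s})}.$$
Then
$$|\bar\Delta-\bar\Delta_\sigma|\le\frac{\|y-\sigma Wx\|}{(1-q^{2s})^2},\qquad\frac{\bar\Delta_+}{\bar\Delta_-}=\coth((2s-1)\gamma)\coth(2s\gamma).$$

*Proof.* Minimizing the average of two quadratics gives $\bar\Delta=\frac12v^\top(\Sigma_A^{-1}+\Sigma_B^{-1})^{-1}v$. Since $J_A+J_B=U+U^{-1}$,
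$$(\Sigma_A^{-1}+\Sigma_B^{-1})^{-1}=\frac{1-q^2}2\big[(I-qU)(I-qU^{-1})\big]^{-1}=\frac12\sum_{j\in\mathbb Z}q^{|j|}U^j .$$
Let $m_j=e^\top U^je$, so that $m_j=m_{-j}$ and $v^\top U^jv=m_j+\frac12(m_{j-1}+m_{j+1})$. We have $m_j=0$ unless $2s$ divides $j$, and $m_{2sk}=x^\top(B_sW)^kx$. Hence
$$4\bar\Delta=1+q+\frac{(1+q)^2}q\sum_{k\ge1}q^{2sk}\,x^\top(B_sW)^kx .\tag{4}$$

Put $\delta=\|y-\sigma Wx\|=\|B_sWx-\sigma x\|$. By telescoping, $|x^\top(B_sW)^kx-\sigma^k|\le k\delta$. Replacing $x^\top(B_sW)^kx$ by $\sigma^k$ in (4) gives $4\bar\Delta_\sigma$, with error at most $(1+q)^2q^{2s-1}\delta/(1-q^{2s})^2$. This proves the first claim. The second follows from $\coth(j\gamma)=(1+q^j)/(1-q^j)$. ∎

The Poisson kernel reproduces linear functions, so $y$ has conditional mean $\tau\sigma Wx$. Consequently
$$\mathbb E\|y-\sigma Wx\|^2=2(1-\tau).\tag{5}$$

**Part (b).** The hypothesis says that $g=\bar\Delta_+-\rho\bar\Delta_-$ is positive. Take $0<\xi_0\le g/(\rho+4)$. Suppose that $|\bar\Delta-\bar\Delta_\sigma|\le\xi_0$ and that the estimator succeeds. Its output is then at least $\bar\Delta_+-2\xi_0$ if $\sigma=1$, and at most $\rho\bar\Delta_-+(\rho+1)\xi_0$ if $\sigma=-1$. These ranges are disjoint, so Bob recovers $\sigma$.

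Let $s\ge2$. By Lemma 12, (5) and Markov's inequality, we can choose $\tau\in[\frac12,1)$ so that $|\bar\Delta-\bar\Delta_\sigma|\le\xi_0$ with probability at least $19/20$. Bob then succeeds with probability at least $\frac23-\frac1{20}>\frac35$. Theorem 6 with $\beta=1/10$ gives $S>cn^{2-1/s}$. Note that $\xi_0,\tau,c,n_0$ depend only on $\rho$ and on lower bounds for $g$ and $1-q^{2s}$.

For $s=1$, let $O_1$ be a diagonal matrix of signs, let $B_1=I$, and let $x=y$ be the $i$-th basis vector. Then $\bar\Delta=\bar\Delta_\sigma$, where $\sigma$ is the $i$-th sign. Bob thus solves the index problem: he recovers a bit of his choice from Alice's $n$ bits with probability $2/3$. This requires $\Omega(n)$ bits (Kremer et al., 1999). ∎

**Part (c).** Define $\lambda>0$ by $\coth^2\lambda=2\rho$, and take $s=\lceil\ln d\rceil$. Use the construction with $\gamma'=\lambda/(2s)$ in place of $\gamma$. Its condition number is $\coth^2\gamma'=O_\rho(\log^2d)$, so the stream is admissible when $C$ is large enough.

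Now $q^{2s}=e^{-2\lambda}$, $\bar\Delta_-\ge(1-e^{-\lambda})/4$ and $\bar\Delta_+\ge2\rho\bar\Delta_-$. So $g$ and $1-q^{2s}$ are bounded below in terms of $\rho$ alone. For large $d$, we have $2\le s\le\sqrt n$ and $n^{-1/s}\ge e^{-1}$. The argument for (b) gives $S=\Omega_\rho(n^2)=\Omega_\rho(d^2/\log^2d)$. ∎

### A.5 Choosing an agent: proof of Corollary 7

Use the streams of A.4. Since $J_Bv=v$, we have $\Sigma_Bv=\sqrt\kappa\,v$. ST has zero loss on task $A$, so on every such stream
$$\mathsf v_{ST}=\frac{\sqrt\kappa}{2h}\sum_{t=1}^h(1-\eta\sqrt\kappa)^{2t}.$$
As $\eta$ ranges over $(0,\kappa^{-1/2})$, this takes every value in $(0,\sqrt\kappa/2)$. Also, $\bar\Delta_+$ decreases with $s$ and equals $\sqrt\kappa/4$ at $s=1$. We can therefore choose $\eta$ so that $\mathsf v_{ST}=(\bar\Delta_+\bar\Delta_-)^{1/2}$. By the hypothesis on $\Lambda$,
$$\bar\Delta_+>\Lambda\mathsf v_{ST}\qquad\text{and}\qquad\mathsf v_{ST}>\Lambda\bar\Delta_- .$$

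Take $\tau$ close to $1$ and $K$ large and even. By Lemmas 2 and 12 and (5), with probability at least $1-\beta/2$ the inequality for the realized sign remains true with $\mathsf v_{MT}$ in place of $\bar\Delta_\sigma$.

Read the answer "ST" as the guess $\sigma=1$, and "MT" as $\sigma=-1$. By Theorem 6, for small enough $c$ this guess is wrong with probability at least $\frac12-\frac\beta2$. So with probability at least $\frac12-\beta$, the named agent is worse by a factor greater than $\Lambda$. By averaging, this holds for some fixed stream. ∎

### A.6 Convex losses: proof of Proposition 8

Put $m=\kappa^{-1/2}$ and $M=\kappa^{1/2}$. Each loss lies between $m\|\theta-\theta_k^\star\|^2$ and $M\|\theta-\theta_k^\star\|^2$. With $\mathcal V$ as in A.2, this gives $\bar\Delta\le M\mathcal V\le\kappa\bar\Delta$. The sums $\sum_k\theta_k^\star$ and $\sum_k\|\theta_k^\star\|^2$ determine $\mathcal V$.

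For the lower bound, choose $\varepsilon\in(0,1)$ and $K$ with $\kappa(1-\varepsilon)^2(1-1/K)>\rho$. By Hoeffding's inequality for random sign vectors, there are $N=e^{\Omega(\varepsilon^2d)}$ unit vectors $v_i$ with pairwise inner products at most $\varepsilon$. Alice holds a set $\mathcal A\subseteq[N]$, and Bob holds an index $j$. Let $\mathcal C$ be the convex hull of $0$ and $\{v_i:i\in\mathcal A\}$. Set
$$R_1(\theta)=m\|\theta\|^2+(M-m)\operatorname{dist}(\theta,\mathcal C)^2,\qquad R_2=\dots=R_K=M\|\theta-v_j\|^2 .$$
These losses are admissible, because both $\operatorname{dist}(\cdot,\mathcal C)^2$ and $\|\cdot\|^2-\operatorname{dist}(\cdot,\mathcal C)^2$ are convex.

If $j\in\mathcal A$, evaluating at $v_j$ gives $K\bar\Delta\le m$. If $j\notin\mathcal A$, then $\operatorname{dist}(v_j,\mathcal C)\ge1-\varepsilon$. Since $0\in\mathcal C$, we also have $R_1\ge M\operatorname{dist}(\cdot,\mathcal C)^2$. Hence
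$$K\bar\Delta\ge M\min_{t\ge0}\big[(1-\varepsilon-t)_+^2+(K-1)t^2\big]=M(1-\varepsilon)^2(1-1/K)>\rho m .$$
For small $\xi_0$, an estimator therefore solves the index problem on $N$ bits, which requires $\Omega(N)$ bits. ∎

## B Limitations

For $2s+1\le D<2s+\frac32$, we in general locate the exponent only between two consecutive steps. The constant in Theorem 4(a) grows quickly with $s$ and $\kappa$, so the estimator settles the dependence on dimension but is not proposed as a practical method.

Theorem 4 concerns $\bar\Delta$, and it transfers to $\Delta^I$ only on sufficiently long streams. The lower bounds are for one pass over worst-case streams. They do not exclude cheaper estimators under distributional assumptions, or when past tasks can be revisited without being stored. We make no claim about the training dynamics of nonlinear networks.
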